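# Buying Time with Random Scores: Transaction Ordering Beyond TimeBoost

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mamageishvili, Kelkar, Schlegel and Felten proved that a deterministic ordering policy is independent of irrelevant transactions (IIT) exactly when it sorts by a score, assuming Cantor's axiom if there are uncountably many transactions. We extend their theorem to all measurable randomized policies and drop the axiom. The score becomes random, and it is valid outside a null set of any given input distribution. We also determine its form when transactions must be finalized within time $g$.

The larger class contains better policies. Consider a race among a fixed number of players, each sending one transaction, with latency cost $1/t$ and i.i.d. values whose density is bounded above and below. Among time-invariant IIT policies with finalization time $g$, every deterministic one, including TimeBoost, loses $\Omega(g^{-1/2})$ welfare in symmetric equilibrium. We design Stagger, which uses secret randomness and loses only $O(g^{-3/4})$. This rate is optimal among those policies of the class in which arriving earlier never hurts in a pairwise comparison.

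**Keywords:** Transaction ordering; Latency races; All-pay auctions; Random scores.

## 1 Introduction

When several traders chase one arbitrage opportunity, the sequencer's ordering policy decides who takes it. The policy therefore also decides what the traders spend money on. Bids stay in the system, while spending on faster connections is lost. A sequencer can reduce this loss by waiting before it commits to an order, but users will tolerate only a bounded wait $g$.

Mamageishvili, Kelkar, Schlegel and Felten [1] approach this problem through *independence of irrelevant transactions* (IIT): other traffic should not affect which of two transactions goes first. Their Theorem 5 says that a deterministic policy satisfies IIT if and only if it sorts by a real score, provided the set of transactions is countable or satisfies Cantor's axiom. They then select the score $\pi(b)-t$, where $t$ is the arrival time, $b$ is the bid and $\pi(b)=gb/(b+c)$. They call this policy TimeBoost.

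**Why revisit the characterization?** There are two reasons.

1. *It does not describe the score.* The additive form is chosen and not derived. Moreover, in continuous time, TimeBoost with a fixed tie-breaking rule violates Cantor's axiom.
2. *It omits randomized policies.* We show that this omission costs a polynomial factor in the equilibrium welfare loss of time-invariant policies.

### 1.1 Existing Ordering Policies

**First-come first-serve (FCFS).** Sorting by arrival time needs no waiting, but it directs all competition into latency.

**Bidding within batches.** Budish, Cramton and Shim [2] propose batch auctions as a remedy for latency races. Speed still pays near a batch deadline [1]. Schlegel [3] analyzes the resulting investment game, and for latency costs proportional to $1/t$ he finds a welfare gap of square-root order. Mastrolia and Xu [4] study randomized closing times.

**Time boosts.** For two players with uniform values, Proposition 11 of [1] shows that the expected TimeBoost bid tends to the all-pay benchmark $1/6$ as $g\to\infty$. The gap has order $g^{-1/2}$. The mechanism later deployed under the same name sells priority ahead of time. It is analyzed by Capponi and Zhu [5] and lies outside our model.

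**Randomized policies.** Libra [6] buffers orders to obtain fairness among nearly simultaneous arrivals. Zhang et al. [7] add secret independent noise to timestamps and bound the remaining bias from above and below. PRECEDE [8] deters front-running with a random score that depends on the bid. To our knowledge, the best equilibrium loss achievable with finalization time $g$ has not been determined before.

### 1.2 Our contributions

**A stronger characterization.** Theorem 4 shows that a measurable randomized policy satisfies IIT if and only if, under every input distribution, it almost surely sorts by a random score. Finalization within time $g$ corresponds to scores of the form "boost minus arrival time", with boosts in $[0,g+\varepsilon]$ for arbitrarily small $\varepsilon>0$. If the policy is also deterministic and stationary (invariant under time shifts), it sorts every input by $\pi(b)-t$ for some $\pi$, with a fixed tie-breaking rule.

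**Stagger: a policy with a better rate.** We then study a race with a fixed number of players, latency cost $1/t$, and i.i.d. values with density bounded above and below. Latency may be bought before or after values are learned, and opponents do not observe it. The *loss* is latency spending plus the value lost to misallocation. For symmetric equilibria and finalization time $g$, we prove the following bounds.

| Policy | Loss |
|---|---|
| Any deterministic stationary IIT policy | $\Omega(g^{-1/2})$ |
| Any stationary IIT policy whose random boost in $[0,g]$ ignores the timestamp | $\Omega(g^{-1/2})$ |
| Batch auction, if latency is chosen without seeing the batch clock | $\Omega(g^{-1/2})$ |
| **Stagger** | $O(g^{-3/4})$ |
| Any monotone stationary IIT policy | $\Omega(g^{-3/4})$ |

Here *monotone* means that arriving earlier never hurts in a pairwise comparison. Stagger is monotone, stationary and IIT, so it attains the optimal rate in that class. It uses neither the number of players nor the value distribution, apart from its range. The lower bounds do not cover players who buy latency for each opportunity while watching a public batch clock (Section 6).

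**Sources of the techniques.** Representing exchangeable orders through de Finetti's theorem is an established method; see Choi and Evans [9]. The deterministic part of Theorem 4 is a continuity-free relative of Fishburn and Rubinstein's theorem on stationary time preferences [10]. Deviating to a bid drawn from the equilibrium distribution is an idea from price-of-anarchy analysis [11]. The bucketing step in Theorem 9(2) also appears in [7, Theorem 3.2].

## 2 Ordering Policies

### 2.1 Preliminaries

As in [1], policies ignore transaction data. A transaction is thus a pair $x=(t,b)\in\mathcal T=\mathbb R\times[0,\infty)$.

**Definition 1 (Ordering policy).** A *policy* assigns to every finite list of transactions a distribution over linear orders of its entries. The assignment is Borel measurable and commutes with relabeling the entries. We write $x\prec x'$ if $x$ goes before $x'$, and $p(x,x')$ for the probability of this on the list $(x,x')$. A policy is

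- *deterministic* if it uses no randomness on lists of distinct transactions;
- *$g$-final* if $x\prec x'$ almost surely whenever $t'>t+g$;
- *stationary* if adding a constant to all timestamps leaves the distribution unchanged;
- *monotone* if $p((t,b),x')$ is nonincreasing in $t$.

### 2.2 Independence of Irrelevant Transactions (IIT)

**Definition 2 (IIT).** A policy satisfies *IIT* if ordering a list and then deleting an entry gives the same distribution as deleting the entry and then ordering.

For deterministic policies this is the definition in [1].

### 2.3 IIT Implies a Random Score

**Definition 3 (Random score).** A *random score* is a Borel function $S:[0,1]\times\mathcal T\times[0,1]\to\mathbb R$. To order $x_1,\dots,x_\ell$, draw a shared seed $\omega$ and private coins $\xi_1,\dots,\xi_\ell$, all independent and uniform, and sort by decreasing $S(\omega,x_i,\xi_i)$. The *boost* is $S+t$.

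The score *represents* a policy under a probability measure $\mu$ on $\mathcal T$ if, for every $\ell$ and $\mu^\ell$-almost every list, the scores are almost surely distinct and their order has the distribution prescribed by the policy.

We use de Finetti's theorem [12, Chapter 1]: an infinite exchangeable sequence in a Polish space is conditionally i.i.d. with law $\nu$, given the almost sure limit $\nu$ of its empirical measures.

**Theorem 4 (IIT ⇔ Random score).**

1. A policy satisfies IIT if and only if, for every $\mu$, some random score represents it under $\mu$.
2. A policy satisfies IIT and is $g$-final if and only if, for every $\mu$ and every $\varepsilon>0$, some random score with boost in $[0,g+\varepsilon]$ represents it under $\mu$.
3. A deterministic policy is IIT, stationary and $g$-final if and only if there are a function $\pi:[0,\infty)\to[0,g]$ and a linear order $\lhd$ on bids such that every list of distinct transactions is sorted by decreasing $\pi(b)-t$, with ties broken by $\lhd$.

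*Proof.* We begin with the "if" directions of parts 1 and 2. Given a list, take $\mu$ uniform on its entries. One score then represents the policy on this list and on all its sublists, which gives IIT. If $t'>t+g$, choosing $\varepsilon<t'-t-g$ forces $x\prec x'$.

For the converses, draw $x_1,x_2,\dots$ i.i.d. from $\mu$. By IIT, the orders of the initial segments have consistent laws. They therefore define a random order $\prec$ of the indices, jointly exchangeable with the transactions. By de Finetti's theorem, the limits
$$R_i=\lim_{\ell\to\infty}\tfrac1\ell\,\#\{j\le \ell: i\prec j\}$$
exist. When the transactions are averaged out, exchangeability makes the order of each initial segment uniform. Thus $\prec$ has the law of the decreasing order of i.i.d. uniform variables, and for that order the $R_i$ are the variables themselves. Consequently, almost surely, $i\prec j$ if and only if $R_i>R_j$.

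For part 1, put $S_i=R_i$. For part 2, put
$$D_i=\sup\{t_j:j\preceq i\},\qquad S_i=g-D_i+\varepsilon R_i .$$
Finality gives $t_i\le D_i\le t_i+g$, so $S_i+t_i\in[0,g+\varepsilon]$. Also, $i\prec j$ implies $D_i\le D_j$. In both parts, then, $i\prec j$ if and only if $S_i>S_j$.

The pairs $(x_i,S_i)$ are exchangeable, hence i.i.d. given a random law $\nu$. By the law of large numbers, the first marginal of $\nu$ is $\mu$. So $\nu$ is independent of the sequence $(x_i)$. Generate $\nu$ from a uniform seed $\omega$, and let $S(\omega,x,\cdot)$ be the quantile function of the conditional law of $S_1$ given $\nu$ and $x_1=x$. Then $(x_i,S(\omega,x_i,\xi_i))_i$ has the same law as $(x_i,S_i)_i$. Conditioning on $x_1,\dots,x_\ell$ gives the representation. In part 2, a change on a null set puts the boost in $[0,g+\varepsilon]$ everywhere.

In part 3, the "if" direction is immediate. For the converse, IIT applied to triples gives a linear order $\prec$ on $\mathcal T$, and stationarity makes it invariant under time shifts. If $(t+d,b)\prec(t,b)$ for some $d>0$, then $(t+jd,b)\prec(t,b)$ for all $j\ge1$, contradicting finality. So among equal bids, earlier transactions go first.

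Define $\pi_0(b)=\sup\{s:(s,b)\prec(0,0)\}$, which is finite by finality. By stationarity, $(t,b)$ precedes $(\tau,0)$ if $t-\pi_0(b)<\tau$ and follows it if $t-\pi_0(b)>\tau$. If $t-\pi_0(b)<t'-\pi_0(b')$, choosing $\tau$ between these numbers shows that $(t,b)\prec(t',b')$. Finality now forces $\pi_0(b')-\pi_0(b)\le g$ for all bids, so $\pi=\pi_0-\inf\pi_0$ takes values in $[0,g]$.

Any two tied transactions are a common shift of $(\pi(b),b)$ and $(\pi(b'),b')$. The order of these representatives defines $\lhd$. ∎

**Remark 5.** The ranks $R_i$ recover Theorem 5 of [1]. For a deterministic IIT policy, their conditional mean is $\mu\{x':x\prec x'\}+\frac12\mu\{x\}$. Cantor's axiom provides a countable set that meets every nontrivial closed order interval. If $\mu$ gives positive mass to each point of that set, this mean is an exact score on all inputs.

Without the axiom, the null set in Definition 3 is unavoidable. Suppose that a random score represented a policy from part 3 on all lists. Then $\mathbb E\arctan S$ would be an exact real score. The tied pairs $(s+\pi(0),0)$ and $(s+\pi(1),1)$, for $s\in\mathbb R$, would give uncountably many disjoint intervals of positive length, which is impossible. In particular, none of these policies satisfies Cantor's axiom (compare Remark 6 of [1]).

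**Discussion.** By part 3, a designer of deterministic stationary policies can choose only the function $\pi$ and a tie-breaking rule. Part 2 allows more: the boost may depend on the timestamp through a shared seed. The next section uses this freedom.

## 3 Stagger Description

**Parameters.** Scale money so that values lie in $[0,1]$. Fix an integer $K\ge2$, and set
$$h=\frac{g}{2K},\qquad \lambda=\frac g2,\qquad \eta=K^{-3}.$$
The sequencer draws a secret phase $\varphi$ uniformly from $[0,\lambda)$. The *batches* are the intervals $[\varphi+j\lambda,\varphi+(j+1)\lambda)$ for $j\in\mathbb Z$. The first $h$ time units of each batch form its *fringe*.

**Tiers.** A bid $b$ is capped at $1$ and rounded down to a multiple $\hat b$ of $\eta$. Its *tier* is $k=\lfloor K\sqrt{\hat b}\rfloor$. Tier $k$ starts at the bid $k^2/K^2$, which is a multiple of $\eta$. Each transaction also receives an independent uniform tag. Of two transactions, the *stronger* one has the larger rounded bid, with tags breaking ties.

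**The ordering rule.** A transaction in tier $k$ is placed at the effective time $t-kh$. This determines its batch and whether it lies in the fringe. Transactions are sorted by the following criteria, in order.

1. Earlier batches go first.
2. Higher tiers go first.
3. Transactions outside the fringe go before those inside it.
4. Outside the fringe, stronger transactions go first. Inside it, *weaker* transactions go first.

The staggered deadlines protect a high tier from a slightly faster low tier. Within a tier, a head start sometimes carries a weak transaction into an earlier batch. The fringe cancels this advantage exactly.

**Lemma 6.** Let $x=(t,b)$ be stronger than $x'=(t',b')$, with tiers $k\ge k'$, and put $d=t-t'$. Let $z\in[0,\lambda)$ be the offset of $x$ in its batch. Then $z$ is uniform, and $x'\prec x$ if and only if
$$z<\begin{cases} d-(k-k')h & \text{if } k>k',\\ \max\{d,\ \min\{h,\lambda+d\}\} & \text{if } k=k'.\end{cases}$$
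Stagger is IIT, stationary, monotone and $g$-final.

*Proof.* Measured from the start of the batch of $x$, the effective time of $x'$ is $z-d+(k-k')h$. If $k>k'$, then $x'$ goes first exactly when this number is negative.

If $k=k'$, then $x'$ goes first in two cases. It may lie in an earlier batch, which means $z<d$. Or it may lie in the same batch while $x$ is in the fringe, which means $d\le z<\min\{h,\lambda+d\}$. This proves the formula.

The uniform phase makes $z$ uniform and gives stationarity. Both thresholds are nondecreasing in $d$, which gives monotonicity. IIT holds because the sorting key of a transaction depends only on that transaction, its tag and $\varphi$. Finally, a transaction that arrives more than $g$ after another has an effective time more than $g-Kh=\lambda$ later, so it lies in a later batch. ∎

In particular, if $|d|\le h$, the weaker transaction goes first exactly when the two share a tier and the stronger one is in the fringe. The probability of this does not depend on $d$.

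**Complexity.** A batch can be released at most $g$ after its earliest arrival, and ordering it takes one sort.

### 3.1 Stagger Economic Analysis Overview

**Basic model.** We use the race of [1]. An opportunity arises at time $0$, and each of $n\ge2$ players sends one transaction $(t,b)$ with $t>0$. Every player pays $b+1/t$, and the player ordered first receives its value. Players do not see the policy's randomness.

Values are i.i.d. on $[0,1]$, with density between $1/M$ and $M$. We write a value as $v(u)$, where the quantile $u$ is uniform. Then $v(0)=0$, and the slopes of $v$ lie in $[1/M,M]$. The symbols $\lesssim$, $\gtrsim$, $O$ and $\Omega$ hide constants that depend only on $n$ and $M$.

**Two timings.** A strategy is a law $\sigma$ of $a=(u,t,b)$ with $u$ uniform. In the *ex-post* model, every such law is feasible. In the *ex-ante* model, latency is bought before the value is known, so $t$ must be independent of $u$. Players do not observe each other's choices. Throughout, *equilibrium* means symmetric equilibrium: a feasible $\sigma$ that is a best reply when all opponents use $\sigma$.

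**Loss.** Bids are transfers, so the welfare loss of an equilibrium is
$$L=\mathbb E\big[\max_i v_i-v_{\rm winner}\big]+n\,\mathbb E[1/t].$$

We will twice use the fact that, for any event $A$,
$$\mathbb E\Big[\sum_i v_i-\max_i v_i;\ A\Big]\ge \frac{\Pr(A)^2}{8M}.\tag{1}$$
Indeed, the integrand is at least $\min\{v_1,v_2\}$, and this minimum is below $\Pr(A)/(4M)$ with probability at most $\Pr(A)/2$.

**Analysis organization.** Section 4 bounds the loss of Stagger. Section 5 proves the lower bounds.

## 4 Analysis of Stagger with $n$ Players

The choice of $K$ balances two losses. Roughly, the two best players share a tier with probability $1/K$. Their values then differ by about $1/K$, and they are reversed with probability $1/K$. Arriving at time $h$ costs $2K/g$. This suggests a loss of order $K^{-3}+K/g$, which the next theorem confirms.

**Theorem 7.** Let $g\ge16$ and $K=\lceil g^{1/4}\rceil$. In both the ex-ante and the ex-post model, Stagger has a symmetric equilibrium, and every symmetric equilibrium satisfies $L\lesssim g^{-3/4}$.

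*Proof.* Given in Section 4.1.

The loss also controls the bid revenue studied in [1].

**Proposition 8.** In the ex-post model with uniform values, the expected total bid in a symmetric equilibrium of any policy lies between $\frac{n-1}{n+1}-2L$ and $\frac{n-1}{n+1}-L$. In particular, with two players, each bids $\frac16-O(g^{-3/4})$ on average under the policy of Theorem 7.

*Proof.* Given in Section 4.1.

### 4.1 Proofs

*Proof of Theorem 7: the loss.* Fix an equilibrium with expected payoff $U$, and let $B$ be the quantile function of its rounded bid. Write opponent $j$'s rounded bid as $B(y_j)$, where the ranks $y_j$ are independent and uniform.

We construct a deviation that always arrives at time $h$, so it is feasible in both models. Opponents arrive at positive times. Lemma 6 therefore gives three guarantees, whatever their latencies.

- The deviator beats every opponent in a lower tier.
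- It beats all weaker opponents in its own tier unless it is in the fringe, which has probability $1/K$.
- It beats any given stronger opponent in its own tier with probability at least $1/K$.

For a bid $b$ made with value $v(u)$, define the *shortfall* as
$$\big(v(u)u^{n-1}-B(u)\big)-\big(v(u)\Pr[\text{win}]-b\big).$$
Suppose $B$ lies in tier $k$ on the interval $(r,\bar r)$, of length $m=\bar r-r>0$ equal to the probability of that tier. We claim that one of three bidding rules has shortfall integral at most $O(m/K^3)$ over $u\in(r,\bar r)$.

*Rule 1: bid zero.* The shortfall is at most $v(u)u^{n-1}-k^2/K^2$. This is nonpositive if $k=K$ or if $k^2/K^2\ge M\bar r^{\,n}$. We may therefore assume
$$k<K,\qquad k/K\lesssim \bar r^{\,n/2}.\tag{2}$$

*Rule 2: bid $(k+1)^2/K^2$.* This wins with probability at least $\bar r^{\,n-1}$, and it exceeds $B(u)$ by at most $(2k+1)/K^2$. Moreover,
$$\int_r^{\bar r} v(u)(\bar r^{\,n-1}-u^{n-1})\,du\ \ge\ \frac{\bar r^{\,n-2}}M\int_r^{\bar r}u(\bar r-u)\,du\ \ge\ \frac{m^2\bar r^{\,n-1}}{6M}.$$
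The shortfall integral is thus nonpositive unless $m\bar r^{\,n-1}<6M(2k+1)/K^2$, which we now assume. If $k\ge1$, we combine this with (2). If $k=0$, we use $m=\bar r$. In both cases,
$$m^2\bar r^{\,n-2}\lesssim K^{-2}.\tag{3}$$

*Rule 3: bid $B(u)+\eta$.* Suppose first that this bid stays in tier $k$. Consider three disjoint events.

- All $y_j<r$. The deviator wins surely.
- All $y_j<u$, but not all are below $r$. It wins with probability at least $1-1/K$.
- One $y_j$ lies in $(u,\bar r)$ and the rest are below $r$. It wins with probability at least $1/K$, whether that opponent is stronger or weaker.

Hence
$$\Pr[\text{win}]\ge u^{n-1}-\frac{H(u)}K,\qquad H(u)=u^{n-1}-r^{n-1}-(n-1)r^{n-2}(\bar r-u).$$
If the bid reaches tier $k+1$, it wins surely on all three events, so the same bound holds. The shortfall is therefore at most $\eta+v(u)H(u)/K$. Write
$$H(u)=(n-1)r^{n-2}(2u-r-\bar r)+\big[u^{n-1}-r^{n-1}-(n-1)r^{n-2}(u-r)\big].$$
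The first term integrates to zero over $(r,\bar r)$. Since $v$ varies by at most $Mm$ there, its integral against $v$ is $O(m^3\bar r^{\,n-2})$. The bracket vanishes for $n=2$ and is $O(m^2\bar r^{\,n-3})$ for $n\ge3$. As $v\le M\bar r$, it also contributes $O(m^3\bar r^{\,n-2})$. By (3), the shortfall integral is at most $O(m/K^3)$, which proves the claim.

Use the best rule on each interval. The lengths $m$ sum to $1$ and the deviation is unprofitable, so
$$U\ge\int_0^1 v(u)u^{n-1}\,du-\int_0^1B(u)\,du-O(K^{-3})-\frac1h .$$
We have $\int_0^1B\le\mathbb E b$ and $n\int_0^1v(u)u^{n-1}du=\mathbb E\max_i v_i$. Therefore
$$L=\mathbb E\max_i v_i-n(U+\mathbb Eb)\lesssim K^{-3}+K/g\lesssim g^{-3/4}.\qquad ∎$$

*Proof of Theorem 7: existence.* Let $\Sigma_T$ consist of the feasible strategies with $t\in[1,T]$ and $b\in\{0,\eta,\dots,1\}$. In either model, this set is convex and weakly compact. For fixed bids and almost every phase, batches and fringe membership are locally constant in the arrival times. Winning probabilities are therefore continuous.

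The expected payoff is thus jointly continuous in the strategies and affine in the player's own. The best-reply correspondence on $\Sigma_T$ has a closed graph and nonempty convex values. By Glicksberg's theorem [13], such a correspondence on a compact convex subset of a locally convex Hausdorff space has a fixed point. Call it $\sigma_T$.

We show that the family $(\sigma_T)$ is tight. Under $\sigma_T$, let $A_\tau$ be the event that all players arrive after $\tau$. For $2g\le\tau\le T$, a player may replace every transaction that has $t>\tau$ by $(\tau-g,0)$. This is feasible in both models, and it wins on $A_\tau$. On the other hand, a transaction with $t>\tau$ can win only on $A_{\tau-g}$. Summing the best-reply inequalities over the players gives
$$\mathbb E\Big[\sum_i v_i;\ A_\tau\Big]-\frac n{\tau-g}\le \mathbb E\big[\max_i v_i;\ A_{\tau-g}\big].$$
By (1),
$$\frac{\Pr(A_\tau)^2}{8M}\le\frac n{\tau-g}+\Pr(A_{\tau-g})-\Pr(A_\tau),$$
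and this inequality is trivial for $\tau>T$. Sum it over $\tau=2g,3g,\dots,(J+1)g$. Since $\Pr(A_\tau)=\sigma_T(t>\tau)^n$ is nonincreasing in $\tau$, we obtain
$$\sigma_T\big(t>(J+1)g\big)^{2n}\lesssim\frac{1+\log J}{J}$$
uniformly in $T$. This proves tightness.

Along some sequence $T\to\infty$, the strategies $\sigma_T$ converge weakly to a feasible $\sigma$. Payoffs are bounded and continuous for $t\ge1$ and bids on the grid. Hence no strategy in any $\Sigma_T$ is a profitable deviation against $\sigma$.

Given an arbitrary deviation, replace its bids by their rounded values and cap $t$ at $T$. Also replace each transaction with $t<1$, which has negative payoff, by $(T,0)$. The result lies in $\Sigma_T$, and as $T\to\infty$ its payoff has lower limit at least the original payoff. So $\sigma$ is an equilibrium. ∎

*Proof of Proposition 8.* Let $X(x)$ be the probability that $x$ wins against the equilibrium, and put $U(v)=\sup_x\,(vX(x)-b-1/t)$. This function is convex and Lipschitz, with $U(0)=0$. Almost surely the transaction chosen at value $v$ attains the supremum, so $X(x)=U'(v)$.

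Write $W=\mathbb E v_{\rm winner}$. The players' total payoff is $n\int_0^1(1-v)U'(v)\,dv=1-W$. Total bids therefore equal $2W-1-n\mathbb E[1/t]$. Since $\mathbb E\max_i v_i=\frac n{n+1}$, this is $\frac{n-1}{n+1}$ minus twice the misallocation and minus the latency spending. ∎

## 5 Comparison of Stagger with Other Policies

Say that a policy has a *rigid boost* if, up to tie-breaking, it sorts every list by $\Pi(\omega,b,\xi)-t$, where $\Pi$ takes values in $[0,g]$ and does not depend on $t$. Examples are FCFS, TimeBoost and independent random delays of at most $g$. By Theorem 4(3), every deterministic, stationary, $g$-final IIT policy has a rigid boost.

**Theorem 9.** Let $g$ be sufficiently large in terms of $n$ and $M$. In either model, consider a symmetric equilibrium of a stationary, $g$-final IIT policy.

1. If the policy is monotone, then $L\gtrsim g^{-3/4}$.
2. If it has a rigid boost, and in particular if it is deterministic, then $L\gtrsim g^{-1/2}$.

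*Proof.* Given in Section 5.1.

Part 2 is tight in the ex-post model. Under TimeBoost with $\pi(b)=gb/(1+b)$, the best affordable score is strictly increasing in total spending. The race is then an all-pay auction in total spending, which has an efficient equilibrium with spending at most $1$. An optimal split between bid and latency satisfies $\pi'(b)\le t^2$, so $1/t\le 2/\sqrt g$.

Batching without staggered deadlines meets the same square-root barrier.

**Proposition 10.** Consider batches of fixed length at most $g$, each sorted by bid with random tie-breaking. Suppose the opportunity falls at a uniformly random point of a batch, independent of values and latencies. Bids may depend on this point. For sufficiently large $g$, every symmetric equilibrium in either model has $L\gtrsim g^{-1/2}$.

*Proof.* Given in Section 5.1.

### 5.1 Proofs

Put $\Lambda=\max\{L,1/g\}$. For large $g$ it suffices to prove each bound for $\Lambda$, and we may assume that $\Lambda$ is below a small constant depending on $n$ and $M$. For Theorem 9, set
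$$\delta=\frac1{16\Lambda}\le g,\qquad N=\lfloor 3g/\delta\rfloor+1\lesssim g\Lambda .$$
For $a=(u,t,b)$, let $a^*=(u,\min\{t,\delta\},b)$. We write $p(a,a')$ for the pairwise probability of the underlying transactions. Double integrals are taken with respect to $\sigma\times\sigma$.

The next lemma says that if the loss is small, then on a large set of actions speed helps little and lower values rarely win.

**Lemma 11.** Let $\sigma$ be an equilibrium of a monotone, $g$-final IIT policy, with $\Lambda$ sufficiently small. There is a set $G$ with $\sigma(G)\ge1/4$, on which $2\delta\le t\le2g$, such that
$$\iint_{G\times G}\big(p(a^*,a')-p(a,a')\big)\lesssim\Lambda,\tag{4}$$
$$\iint_{G\times G}(u'-u)_+\,p(a,a')\lesssim\Lambda.\tag{5}$$

*Proof.* **Ranks.** Order a transaction $x$ together with an infinite i.i.d. sample from $\sigma$, and let $R_x$ be the limiting fraction of the sample that it precedes. By IIT and de Finetti's theorem, $x$ precedes $j$ independent opponents with probability $\mathbb E R_x^j$. Put $\bar p(x)=\mathbb ER_x=\int p(x,a')\,d\sigma(a')$.

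Now draw $a$ from $\sigma$ and write $R=R_a$. Symmetry gives $\mathbb ER^j=1/(j+1)$ for all $j$, so $R$ is uniform. Since $u$ is also uniform, every bounded measurable $f$ and every $j\ge1$ satisfy
$$\mathbb E\big[f(u)(u^j-R^j)\big]=\mathbb E\int_u^R\big(f(s)-f(u)\big)\,js^{j-1}\,ds.\tag{6}$$

**Misallocation.** Take $f=v$ and $j=n-1$. The left side of (6) is the misallocation divided by $n$, so it is at most $\Lambda$. The integrand on the right has the sign of $R-u$. On the middle half of the interval between $u$ and $R$, we have $|v(s)-v(u)|\ge|R-u|/(4M)$ and $s\ge\max\{u,R\}/4$. Hence
$$\mathbb EZ\lesssim\Lambda,\qquad\text{where } Z=(R-u)^2\max\{u,R\}^{n-2}.\tag{7}$$

Next take $f(s)=(s-\frac12)_+$ and $j=1$. The integral in (6) is at most $(R-u)^2/2$, and it vanishes unless $\max\{u,R\}>\frac12$. It is therefore $O(Z)$. Using $p(a,a')+p(a',a)=1$, the left side of (6) equals
$$\iint f(u)\big(\mathbf 1[u>u']-p(a,a')\big)=\iint_{u<u'}\big(f(u')-f(u)\big)\,p(a,a').$$
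This proves (5) for every $G\subseteq\{u\ge\frac12\}$.

**The value of speed.** The deviation $a\mapsto a^*$ is feasible in both models and costs at most $1/\delta=16\Lambda$. By Jensen's inequality, $a^*$ wins with probability at least $\bar p(a^*)^{n-1}$. So
$$\mathbb E\big[v(u)\big(\bar p(a^*)^{n-1}-R^{n-1}\big)\big]\le16\Lambda .$$
Bounding $\bar p(a)^{n-1}$ below by the tangent at $u$ gives
$$\mathbb E[R^{n-1}\mid a]-\bar p(a)^{n-1}\le\mathbb E\big[R^{n-1}-u^{n-1}-(n-1)u^{n-2}(R-u)\mid a\big].$$
The remainder on the right is zero for $n=2$ and $O((R-u)^2\max\{u,R\}^{n-3})$ for $n\ge3$. After multiplication by $v(u)\le Mu$, it is $O(Z)$. Combining the last two displays with (7) yields
$$\mathbb E\big[v(u)\big(\bar p(a^*)^{n-1}-\bar p(a)^{n-1}\big)\big]\lesssim\Lambda .$$
By monotonicity, $p(a^*,a')\ge p(a,a')$ for all pairs, so $\gamma=\bar p(a^*)-\bar p(a)$ is nonnegative. It follows that
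$$\mathbb E\big[u\,\gamma\,\max\{\gamma,\bar p(a)\}^{n-2}\big]\lesssim\Lambda.\tag{8}$$

**The set $G$.** Let
$$G=\{a:\ u\ge\tfrac12,\ \ \bar p(a)\ge\tfrac14,\ \ 2\delta\le t\le2g\}.$$
The left side of (4) is at most $\mathbb E[\gamma;G]$, so (8) gives (4). To bound $\sigma(G)$, we estimate what is removed from $\{u\ge\frac12\}$.

- Markov's inequality gives $\sigma(t<2\delta)\le2\delta\Lambda/n\le1/16$.
- If $u\ge\frac12$ and $\bar p(a)<\frac14$, then $\mathbb E[Z\mid a]\gtrsim1$. By (7), this event has probability $O(\Lambda)$.
- Let $q=\sigma(t>2g)$. On pairs with $t,t'>2g$, finality gives $p(a^*,a')=1$, while $p(a,a')$ averages $\frac12$. Hence $q^2/2\le\mathbb E\gamma$. By (8), $\mathbb E[u\gamma^{n-1}]\lesssim\Lambda$. Splitting at $u=\Lambda^{1/n}$ and applying Jensen's inequality gives $\mathbb E\gamma\lesssim\Lambda^{1/n}$.

For sufficiently small $\Lambda$, these estimates give $\sigma(G)\ge1/4$. ∎

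*Proof of Theorem 9(1).* Cut $G$ by increasing $u$ into slices $G_0,\dots,G_{2N}$ of equal mass $m\gtrsim1/N$. Since $u$ is uniform, any $a\in G_{2j}$ and $a'\in G_{2j+2}$ satisfy $u'-u\ge m$.

Choose $a_j\in G_{2j}$ for $j=0,\dots,N$, and form the delayed transactions $x_j=(t_j+j\delta,b_j)$. The last of them arrives after time $3g\ge t_0+g$, so $x_0\prec x_N$ almost surely. By transitivity, $x_j\prec x_{j+1}$ for some $j$. We now apply IIT, stationarity and monotonicity in turn, noting that $t_j-\delta\ge\delta$:
$$1\le\sum_{j<N}p(x_j,x_{j+1})=\sum_{j<N}p\big((t_j-\delta,b_j),a_{j+1}\big)\le\sum_{j<N}p(a_j^*,a_{j+1}).$$
Average over the choices of the $a_j$, and split $p(a^*,a')$ into $p(a^*,a')-p(a,a')$ and $p(a,a')$. Then (4) and (5) give
$$m^2\le\sum_{j<N}\iint_{G_{2j}\times G_{2j+2}}p(a^*,a')\lesssim\Lambda+\frac\Lambda m .$$
Thus $\Lambda\gtrsim m^3\gtrsim(g\Lambda)^{-3}$, which means $\Lambda\gtrsim g^{-3/4}$. ∎

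*Proof of Theorem 9(2).* An earlier arrival strictly raises a rigid-boost score, so the policy is monotone and Lemma 11 applies. For $a,a'\in G$, let $S$ and $S'$ be their random scores. Passing from $a$ to $a^*$ raises the score by at least $\delta$. Therefore
$$p(a^*,a')+p(a'^*,a)\ge\Pr[S+\delta>S']+\Pr[S'+\delta>S]=1+\Pr[|S-S'|<\delta].$$
Subtracting $p(a,a')+p(a',a)=1$ and applying (4) gives
$$\iint_{G\times G}\Pr[|S-S'|<\delta]\lesssim\Lambda .$$
Scores on $G$ lie in $[-2g,g]$. Divide this range into $N$ intervals of length less than $\delta$. Given the seed $\omega$, the two players' actions and coins are i.i.d. By Cauchy–Schwarz, both lie in $G$ and have scores in a common interval with probability at least $\sigma(G)^2/N$. Hence $\Lambda\gtrsim1/N\gtrsim(g\Lambda)^{-1}$, so $\Lambda\gtrsim g^{-1/2}$. ∎

*Proof of Proposition 10.* Here put $\delta=1/(4\Lambda)\le g$. By Markov's inequality, the event $A$ that all players have $t\ge2\delta$ has probability at least $\frac12$. Independently of values and latencies, a batch boundary falls in $(\delta,2\delta)$ with probability at least $\delta/g$.

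Let a player cap its latency at $\delta$ and keep its bid. This costs at most $1/\delta$. With tie-breaking tags held fixed, it never turns a win into a loss, and it wins whenever both events occur. Summing the equilibrium inequalities and using (1) gives
$$\frac n\delta\ge\frac\delta g\cdot\frac1{32M}.$$
Hence $\delta\lesssim\sqrt g$ and $\Lambda\gtrsim g^{-1/2}$. ∎

## 6 Discussion on the Assumptions

**Secrecy.** Theorem 7 treats a single race with an unknown phase. A phase reused over many races could be inferred from the published orders. We do not analyze how to refresh it, and we do not consider players who send several transactions.

**Public clocks.** Stationarity matters in the ex-post model. Suppose a player sees the time $\tau$ remaining in a public batch and can buy latency for that opportunity alone. It never needs to spend more than $\min\{1,1/\tau\}$ on speed, which averages $O((\log g)/g)$ over a batch of length $g$. Our lower bounds do not apply there. When latency is infrastructure bought in advance, Proposition 10 does apply, even if bids track the clock.

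**Observed investment.** The ex-ante analysis in [1] lets players see each other's latency before bidding. Our ex-ante model does not, and we make no claim about that variant.

## 7 Conclusion

For measurable randomized policies, IIT is equivalent to sorting almost all inputs by a random score, and bounded finalization makes that score a bounded time boost. Within the deterministic stationary class, this leaves only variants of TimeBoost, whose symmetric equilibria in our race lose $\Omega(g^{-1/2})$. Stagger loses $O(g^{-3/4})$, the best possible rate for a monotone, stationary, $g$-final IIT policy. We leave open whether a stationary IIT policy that sometimes penalizes early arrival can do better.
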